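# Tight Limits on Candidate Sets for Fair k-Center in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximation schemes of Wu, Liang, Li and Feng for fair $k$-center first shrink the input to a small set of candidate centers and then search that set exhaustively. We study how far these two steps can be improved. With quotas on $m$ colors and doubling dimension $D$, a standard construction finds about $km(8/\varepsilon)^D$ points that contain a $(1+\varepsilon)$-approximate solution. No counting argument can show that so many are needed, because the $k$ optimal centers already form such a set.

We prove that, unless NP = RP, every polynomial-time algorithm needs $\Omega(km(2\varepsilon)^{-D})$ points. This holds for each fixed integer $D\ge9$, for $1\le m\le k$, and for $k^{-O(1)}\le\varepsilon<1/2$. For fixed $D$ the bound is tight up to a constant factor, and the case $m=1$ covers ordinary and group fair $k$-center.

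If $m$ is a fixed positive power of $k$ and $\varepsilon\le1/9$, the bound holds in every integer dimension, including on the real line. Under the randomized Satisfiability Hypothesis it then holds even against time $2^{m^{1-\delta}}n^{O(1)}$, for every $\delta>0$. In the other direction, a recent Set Cover algorithm lets us reduce the running time of the scheme for quotas from $k^{O(k)}n^{O(1)}$ to $2^{o(k)}n^{O(1)}$, for fixed $\varepsilon$ and $D$ and any number of colors.

## 1 Introduction

The $k$-center problem asks for $k$ points of a data set that minimize the largest distance from a data point to its nearest chosen point. Farthest-first traversal gives a 2-approximation [Gonzalez, 1985]. When the points carry colors, two fair versions are widely studied. Group Fair $k$-Center (GF-$k$-CEN) bounds the share of each color in each cluster [Bercea *et al.*, 2019]. Data Summarization Fair $k$-Center (DSF-$k$-CEN) prescribes the number of centers of each color [Kleindessner *et al.*, 2019].

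DSF-$k$-CEN has polynomial-time 3-approximations [Chen *et al.*, 2016; Jones *et al.*, 2020]. Unless P = NP, the factor 3 is optimal in general metrics [Thejaswi, 2026], and no factor below 2 is possible even on a line [Chen *et al.*, 2016].

[Wu *et al.*, 2026] obtained $(1+\varepsilon)$-approximations for both problems in bounded doubling dimension, in time $(k/\varepsilon)^{O(k)}n^{O(1)}$, with an additive fairness violation of one for GF-$k$-CEN. Their method computes $k(4/\varepsilon)^D$ candidate locations and tries every $k$-tuple of them. For DSF-$k$-CEN it also considers every color that occurs near each location. Their experiments keep only $3k$ candidates.

The construction of the candidates ignores the fairness constraints and uses the objective only through a packing bound. One might expect a better polynomial-time rule, perhaps guided by a linear program or by the quotas, to keep far fewer points. Two obstacles stand in the way of ruling this out.

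- Coreset lower bounds concern summaries that must answer many queries or survive later insertions. They say nothing about a set that only has to contain one good solution of one known instance.
- Running-time lower bounds for geometric $k$-center, such as those of [Chitnis and Saurabh, 2022], assume the Exponential Time Hypothesis, which has recently been refuted [OpenAI, 2026].

We therefore ask how many candidates an efficient algorithm must keep, under assumptions that remain open.

### 1.1 Our Contributions

An *$\varepsilon$-candidate set* is a subset of the input that contains the centers of some feasible $(1+\varepsilon)$-approximate solution. An algorithm computing one may be randomized and need only succeed with probability $2/3$.

- We show that the standard candidate sets have optimal size among polynomial-time constructions, up to a factor depending only on $D$. This assumes NP ≠ RP, and requires either $D\ge9$ or many colors.
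- We show that, with many colors, the size collapses only when there is almost enough time to solve the problem. Fix $D$ and $\varepsilon\le1/9$, and allow up to $k$ colors. Under the randomized Satisfiability Hypothesis (SH, see Section 2), algorithms with time $2^{k^{1-\delta}}n^{O(1)}$ need $\Theta(k^2)$ candidates. Time $2^{o(k)}n^{O(1)}$ suffices to output just $k$.

| Problem | Size of candidate set | Time, up to $n^{O(1)}$ | Conditions | Reference |
|---|---|---|---|---|
| GF-$k$-CEN | $k(4/\varepsilon)^D$ suffices | Polynomial | | [Wu *et al.*, 2026] |
| | $\Omega(k(2\varepsilon)^{-D})$ needed | Polynomial | $D\ge9$, NP ≠ RP | Theorem 1 |
| DSF-$k$-CEN | $km(8/\varepsilon)^D+k$ suffices | Polynomial | | Lemma 1 (standard) |
| | $\Omega(km(2\varepsilon)^{-D})$ needed | Polynomial | $D\ge9$, NP ≠ RP | Theorem 1 |
| | $\Omega(km(2\varepsilon)^{-D})$ needed | $2^{m^{1-\delta}}$ | $m=\lceil k^\gamma\rceil$, SH | Theorem 2 |
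| | $k$ suffices | $(k/\varepsilon)^{O(k)}$ | | [Wu *et al.*, 2026] |
| | $k$ suffices | $2^{o(k)}$ | Fixed $\varepsilon$ | Theorem 3 |

Table 1: Candidate sets in fixed doubling dimension $D$. The theorems give the ranges of $\varepsilon$.

In the first two theorems, $m=m(k)$ and $\varepsilon=\varepsilon(k)$ are functions computable in time polynomial in $k$. The instances have $k$ centers, at most $m$ colors, and doubling dimension at most $D$.

**Theorem 1.** *Fix an integer $D\ge9$, and let $1\le m\le k$ and $k^{-O(1)}\le\varepsilon<1/2$. Unless NP = RP, no polynomial-time algorithm computes $\varepsilon$-candidate sets of size at most $2^{-16}km(2\varepsilon)^{-D}$ for DSF-$k$-CEN. With $m=1$, the same holds for $k$-center and for GF-$k$-CEN.*

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix an integer $D\ge1$ and a rational $\gamma\in(0,1]$, and let $m=\lceil k^\gamma\rceil$ and $k^{-O(1)}\le\varepsilon\le1/9$. Then $\varepsilon$-candidate sets of size at most $c_0km(2\varepsilon)^{-D}$ for DSF-$k$-CEN cannot be computed*

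1. *in polynomial time, unless NP = RP;*
2. *in time $2^{O(m^{1-\delta})}n^{O(1)}$ for any fixed $\delta>0$, unless randomized SH fails.*

*For $D=1$, the hard instances lie on the real line.*

**Theorem 3.** *For every fixed $D\ge1$ there is $c>0$ such that DSF-$k$-CEN with $k\ge2$, doubling dimension at most $D$ and any number of colors has a $(1+(\log k)^{-c})$-approximation with running time $2^{O(k/\log^c k)}n^{O(1)}$. For every fixed $\varepsilon>0$, it has a $(1+\varepsilon)$-approximation with running time $2^{o(k)}n^{O(1)}$.*

Theorem 3 uses the Set Cover algorithm in the preprint of [Koana *et al.*, 2026] as a black box. The lower bounds do not depend on it.

### 1.2 Other Related Work

Candidate sets from farthest-first traversal appear in [Ceccarello *et al.*, 2019], and versions with representatives of every color appear in [Ceccarello *et al.*, 2024]. Information-theoretic lower bounds are known for streaming $k$-center coresets [de Berg *et al.*, 2023] and for $(k,z)$-clustering coresets [Hu *et al.*, 2026]. The kernelization lower bounds of [Dell and van Melkebeek, 2014] apply to arbitrary encodings, but they determine only the exponent of the size and assume NP ⊄ coNP/poly. We know of no earlier constant-factor lower bound for efficiently computable candidate sets in clustering.

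Subexponential schemes are known in fixed Euclidean dimension for $k$-center and $k$-supplier [Bandyapadhyay *et al.*, 2022]. [Kar *et al.*, 2026] gave one for Euclidean GF-$k$-CEN with a fixed number of colors and multiplicatively relaxed fairness. Neither result handles quotas on the centers.

Using error-correcting codes to recover an NP witness from weak partial information is an established idea [Sivakumar, 1999; Feige *et al.*, 2000], and our decoder is that of [Goldreich and Levin, 1989]. Our contribution to the lower bounds is to build clustering instances in which the witness singles out one point among $\Omega(km(2\varepsilon)^{-D})$, with only constant-factor losses in $k$ and $m$ and none in the exponent $D$.

## 2 Preliminaries

Logarithms have base 2. A metric space $(\mathcal X,d)$ has doubling dimension at most $D$ if each ball is covered by at most $2^D$ balls of half its radius. The real line has dimension 1. Iterating the definition gives the *packing bound*: a ball of radius $R\ge\rho$ contains at most $(4R/\rho)^D$ points with pairwise distances greater than $\rho$.

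**Definition 1** (the DSF-$k$-CEN problem). *The input is a set $C\subseteq\mathcal X$ of $n$ points, a partition of $C$ into color classes $C_1,\dots,C_m$, and quotas $k_j\le|C_j|$ with sum $k$. A set $S\subseteq C$ is feasible if $|S\cap C_j|=k_j$ for all $j$. Its cost is $\max_{v\in C}d(v,S)$, and $\tau_f$ denotes the least cost of a feasible set.*

We assume $n>k$, so $\tau_f>0$. A set that exceeds no quota can be extended to a feasible set without increasing its cost. With one color, both DSF-$k$-CEN and GF-$k$-CEN (with proportion bounds 0 and 1) are the ordinary $k$-center problem. We need nothing else about GF-$k$-CEN.

The following upper bound is standard [Ceccarello *et al.*, 2019; Ceccarello *et al.*, 2024].

**Lemma 1.** *For $\varepsilon\le1$, an $\varepsilon$-candidate set of size at most $km(8/\varepsilon)^D+k$ can be computed in polynomial time.*

*Proof.* Take the first $q=\lfloor k(8/\varepsilon)^D\rfloor$ points of a farthest-first traversal, or all points if $n\le q$. Every point is within $\varepsilon\tau_f/2$ of them. Otherwise $q+1$ points would have pairwise distances above $\varepsilon\tau_f/2$, contradicting the packing bound for the $k$ optimal balls.

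Form cells by assigning each point to the nearest traversal point. Keep one point of each color present in each cell, and also $k_j$ arbitrary points of each color $j$. Replacing each optimal center by the kept point of its cell and color moves it by at most $\varepsilon\tau_f$. The additional points fill any unused quota. □

Circuits consist of NAND gates, and their size is the number of wires, that is, inputs plus gates. A circuit has an acceptance wire and may also have distinct output wires.

*Randomized SH* states that, for every $\delta>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas of size $s$ in time $2^{O(s^{1-\delta})}$. The deterministic form is due to [Stearns and Hunt, 1990], and has been put forward as a replacement for the Exponential Time Hypothesis [MIT Hardness Group *et al.*, 2026].

**Theorem 4** ([Valiant and Vazirani, 1986; Naik *et al.*, 1995]). *In randomized polynomial time, a circuit of size $s$ can be turned into a circuit of size $s\log^{O(1)}s$ that accepts a subset of the same inputs. If the first circuit is satisfiable, the second accepts exactly one input with probability $\Omega(1/s)$.*

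The size bound can be obtained by using affine Toeplitz hash functions and fast polynomial multiplication.

## 3 An Overview of Our Reductions

Take a circuit that accepts a single input $z$, and a random binary matrix $R$ with $t$ rows. We build a clustering instance with $2^t$ marked points, one for each $t$-bit string. Every near-optimal solution must use the marked point named $Rz$. A candidate set that omits half of the marked points therefore reveals information about $Rz$. Repeating this for polynomially many matrices reveals $z$.

The work lies in making $2^t$ as large as the bound of Lemma 1. We split $Rz$ into three parts:

- the first selects one of $\Omega(k)$ clusters;
- the second selects one of $\Omega(m)$ colors for the center of that cluster;
- the third selects one of $\Omega((2\varepsilon)^{-D})$ positions for that center.

Only the selected cluster may have a free choice of color, since two such clusters could exchange their colors. We also cannot afford to deliver the logarithmically many address bits to each cluster separately. Section 4.1 addresses the clusters by rows and columns of a grid. Section 4.2 addresses them by counting with a quota, which also works on a line.

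For the algorithm in Section 5, we guess the centers in a small separating set. The remaining regions are small and interact only through the quotas. Dividing the quotas among them is a Set Cover problem with small sets.

## 4 Lower Bounds for Candidate Sets

We begin with the decoder. The proof is the usual pairwise-independence argument for the theorem of [Goldreich and Levin, 1989], adapted to lists.

**Lemma 2.** *Let $z\in\mathbb F_2^s$ be unknown, and let $\rho,\mu>0$ be given. Suppose a randomized procedure maps each $R\in\mathbb F_2^{t\times s}$ to a set $\Lambda(R)\subseteq\mathbb F_2^t$ of size at most $\rho2^t$, and $\Pr[Rz\in\Lambda(R)]\ge\rho+\mu$ for uniform $R$. With $\mathrm{poly}(s,2^t,1/\mu)$ calls and additional steps, one can produce a list that contains $z$ with probability at least $1/2$.*

*Proof.* Put $J=\lceil2s/\mu^2\rceil$. Let $\mathbb K$ be the smallest field of characteristic 2 with at least $\max\{J,2^t\}$ elements. Fix distinct $\kappa_1,\dots,\kappa_J\in\mathbb K$ and an $\mathbb F_2$-linear surjection $\pi:\mathbb K\to\mathbb F_2^t$.

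Draw $g,g'\in\mathbb K^s$ uniformly, and let $R_j$ be the matrix whose $i$-th column is $\pi(g_i+\kappa_jg'_i)$. These matrices are uniform and pairwise independent, and
$$R_jz=\pi\big(\langle g,z\rangle+\kappa_j\langle g',z\rangle\big).$$
We produce one list entry for each of the $|\mathbb K|^2$ guesses of the two inner products. For the correct guess, all the vectors $R_jz$ are known.

Fix a coordinate $i$. For each $j$, draw a fresh uniform $u_j\in\mathbb F_2^t$, and obtain $R'_j$ by adding $u_j$ to column $i$ of $R_j$. Then $R'_j$ is uniform and independent of $u_j$. Using fresh randomness, test whether $R_jz+u_j\in\Lambda(R'_j)$.

- If $z_i=1$, the tested vector is $R'_jz$, and the test passes with probability at least $\rho+\mu$.
- If $z_i=0$, it is $R'_jz+u_j$. This is uniform given $R'_j$ and $\Lambda(R'_j)$, so the test passes with probability at most $\rho$.

Declare $z_i=1$ if more than a $\rho+\mu/2$ fraction of the tests pass. The tests are pairwise independent, so Chebyshev's inequality bounds the error probability by $1/(J\mu^2)\le1/(2s)$. A union bound over $i$ finishes the proof. □

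We describe the hard instances in a combinatorial form first.

**Definition 2** (layer system). *A layer system consists of a graph, a set of values for each vertex, a palette of colors for each value, a binary relation on the values for each edge, and color quotas whose sum is the number of vertices. An* option *is a vertex together with one of its values and a color in that value's palette. A* selection *chooses one option per vertex so that all relations hold and all quotas are met exactly.*

A system is *monotone* if its graph is a disjoint union of paths, its values are nonnegative integers, and its relations say that values do not increase from left to right along each path.

An *$\varepsilon$-realization* of a layer system is a DSF-$k$-CEN instance with one point per option, possibly some auxiliary points, and a number $r$ such that:

1. if a selection exists, then $\tau_f\le r$;
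2. every feasible solution of cost at most $(1+\varepsilon)r$ contains all options of some selection.

For $\varepsilon<1/2$, let $h$ be the largest integer with $2^{-h}>\varepsilon$. Then $h\ge1$ and $2^h\ge1/(2\varepsilon)$.

**Lemma 3.** *An $\varepsilon$-realization can be constructed in polynomial time in each of the following cases.*

*(a) The graph is a subgraph of the grid $\mathbb Z^2$, $D\ge9$ is an integer, and each vertex has at most $2^{Dh}$ values. The realization has doubling dimension at most $D$ and the same quotas.*

*(b) The system is monotone, $D\ge2$ is an integer, and each vertex has fewer than $2^{Dh}$ values. The realization has doubling dimension at most $D$ and one additional color, of quota one.*

*(c) The system is monotone, $\varepsilon\le1/9$, and all values lie in $\{0,\dots,A-1\}$ with $A\le1/(3\varepsilon)$. The realization lies on the real line and has one additional color, of quota one.*

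*Proof.* **The metric for (a) and (b).** For each edge $uv$, with its ends in a fixed order, create one *test point* for each value $a$ of $u$. This point is *covered* by every value of $u$ other than $a$, and by every value of $v$ related to $a$. A value of $u$ and a value of $v$ together cover all test points of the edge exactly when they are related.

Each point receives a location in $\mathbb Z^3$. The options of a vertex share one location. The test points of an edge share another, at $\ell_1$-distance one from the locations of its ends.

Give the points at each location distinct words of equal length over an alphabet of size $2^D$. Call the first $h$ letters the *stem*. We choose the words so that two points at a location have the same stem exactly when they are options with the same value.

Put $\theta=2^{-h}$, and define the distances as follows.

- Distinct points at the same location, whose longest common prefix has length $j$, have distance $2^{-j-1}$.
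- An option of an end of an edge has distance $1+\theta$ from each test point of that edge that its value does not cover.
- Every other pair has the $\ell_1$-distance between its locations.

We verify $d(a,b)\le d(a,c)+d(c,b)$. Within one location, $d$ is an ultrametric. If only $a$ and $b$ share a location, the left side is at most $1/2$ and the right side is at least 2. If all three locations differ, the left side is either an $\ell_1$-distance or $1+\theta\le2$, and the inequality holds. By symmetry, the remaining case is that only $a$ and $c$ share a location. If their stems agree, then $d(a,b)=d(c,b)$. Otherwise these two distances differ by at most $\theta\le d(a,c)$.

A ball of radius $R<1$ lies in one location. It consists of the points sharing $j$ initial letters with its center, where $j\ge0$ is least with $2^{-j-1}\le R$. Unless it is a single point, splitting it by the next letter gives at most $2^D$ sets of diameter at most $R/2$. It remains to specify the locations and to cover the larger balls.

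**(a)** Place vertex $u$ at $(2u,0)$ and edge $uv$ at $(u+v,0)$. For each $u$, add two *anchor* points at $(2u,1)$ and $(2u,-1)$. Give the auxiliary points any existing color, and set $r=1$. The options of a selection form a solution of cost 1.

Now take a solution of cost below $1+\theta$. The upper anchor of $u$ can be served only by itself or by an option of $u$. These sets are disjoint, and there are as many of them as there are centers. So each contains exactly one center, and there are no other centers. The lower anchor forces this center to be an option. The test points then enforce all relations, so the centers form a selection.

For a ball of radius $R\ge1$, the first two coordinates lie in a square of side $2R$. Cut it into $12^2$ squares of side $R/6$, and also split by the three values of the last coordinate. Each of the resulting $432\le2^D$ classes has diameter at most $\max\{1/2,(1+\theta)R/3\}\le R/2$.

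**(b)** Number the vertices $1,2,\dots$ along the paths. On one coordinate axis, place vertex $u$ at $2u$ and edge $(u,u+1)$ at $2u+1$. At each vertex location add a *hub*, which has its own stem and is at distance 1 from all adjacent test points. Add one more point at location 0. All auxiliary points get a new color $\bot$ of quota one, and $r=1$.

A selection together with the point at 0 has cost at most 1. In a solution of cost below $1+\theta$, the point at 0 is a center, so no other auxiliary point is. Every vertex then needs one of its own options as a center. Counting and the test points show that these centers form a selection.

If $1\le R<2$, a ball of radius $R$ meets at most three locations, each of diameter at most $1/2$. If $2\le R<3$, it meets at most five. When it meets five, a unit ball around a hub covers two of them, so four balls of radius $R/2$ suffice. If $R\ge3$, cut its interval of locations into four intervals of length $R/2$. Each class has diameter at most $\max\{R/2,3/2\}=R/2$. In all cases $4\le2^D$ balls suffice.

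**(c)** Number the vertices as in (b), and put $o_u=u(2A+1)$. Place the options of $u$ with value $x$ at distinct positions within $1/4$ of $o_u+x$. For each edge $(u,u+1)$, place test points at $o_u+A+y$ for $y=1,\dots,A-1$. These points, and one more point at 0, have color $\bot$ of quota one. Set $r=A+1/4$, so that $(1+\varepsilon)r<A+3/4$.

Options of the same vertex are within $r$ of each other, and options of different vertices are more than $A+1$ apart. As in (b), a solution of cost at most $(1+\varepsilon)r$ consists of the point 0 and one option per vertex.

Let $u$ and $u+1$ have values $x$ and $x'$. Test point $y$ is within $r$ of the first center if $y\le x$, and within $r$ of the second if $y>x'$. If neither holds, it is at distance at least $A+3/4$ from every center. Hence all test points are served exactly when $x\ge x'$. This proves both properties of a realization. □

Enforcing an inequality by sliding intervals, as in (c), is a familiar device in geometric reductions; see [Marx and Sidiropoulos, 2014].

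Let $\Phi$ be a satisfiable circuit with $t$ outputs. A layer system *marks* $\Phi$ if it has a selection, and it has distinct designated options $p_w$, for $w\in\{0,1\}^t$, with the following property: every selection contains $p_w$ for some $w$ that $\Phi$ outputs on an accepted input.

For a circuit $\varphi$ of size $s$ and a binary matrix $R$ with $t\ge1$ rows, let $\Phi_R$ be $\varphi$ with outputs that compute $R$ times the input. It has size $O(st)$.

**Lemma 4.** *Suppose $\varphi$ accepts exactly one input $z$. Suppose that, for every $R$, we can construct an $\varepsilon$-realization of a system marking $\Phi_R$, and that an algorithm computes $\varepsilon$-candidate sets of size at most $2^{t-1}$ for these instances. Then $z$ can be found with probability at least $1/2$ using $\mathrm{poly}(s,2^t)$ constructions, calls and additional steps.*

*Proof.* Let $E$ be the returned set, replaced by $\emptyset$ if it is too large. Put $\Lambda(R)=\{w:p_w\in E\}$.

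A selection exists, so $\tau_f\le r$. Every $(1+\varepsilon)$-approximate solution therefore contains a selection, and hence contains $p_{Rz}$. Thus $Rz\in\Lambda(R)$ with probability at least $2/3$. Apply Lemma 2 with $\rho=1/2$ and $\mu=1/6$, and evaluate $\varphi$ on every entry of the list. □

Lemma 4 reduces our task to marking circuits with as many outputs as possible. In both constructions below we split the output as $w=(w^1,w^2,w^3)$, and we call one color *neutral*. Every palette that is not specified consists of the neutral color alone.

### 4.1 Any Number of Colors

Let $k$ be large, and let $L$ be the largest power of two with $9L^2\le k$. If $m\ge2$, let $m'$ be the largest power of two not exceeding $\min\{m-1,L^2\}$. If $m=1$, let $m'=1$. Then $L^2>k/36$ and $m'\ge m/36$.

Give $w^1,w^2,w^3$ the lengths $2\log L$, $\log m'$ and $Dh-4$. Their total length $t$ satisfies
$$2^{t-1}=L^2m'\,2^{Dh-5}\ \ge\ 2^{-16}km(2\varepsilon)^{-D}.\tag{1}$$

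**Lemma 5.** *Given a satisfiable circuit $\Phi$ of size at most $L/4$ with these outputs, one can construct in time $\mathrm{poly}(k,2^{Dh})$ a layer system that marks $\Phi$. It has $k$ vertices and at most $m$ colors, and it satisfies the conditions of Lemma 3(a).*

*Proof.* Express each gate by three clauses and acceptance by one clause. After padding, we have a CNF formula with $L$ clauses and variables $z_1,\dots,z_L$, among which are the bits of $w$.

Take a $3L\times3L$ grid, and divide its rows and its columns into three bands of $L$ each. Attach a conjunction of literals, called a *term*, to each row and column:

- Row $a\le L$ has the negation of clause $a$.
- The rows of the second band have the $L$ terms that specify the first half of $w^1$. The columns of that band have the terms that specify its second half.
- Split $w^2$ into two parts of at most $\log L$ bits each. Distinct rows of the third band have the terms that specify the first part, and distinct columns of that band have those that specify the second.
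- All remaining terms are empty, and hence true.

A value of vertex $(a,b)$ is a tuple $(x,p,q,f,f')$, where $x\in\{0,1\}^{Dh-4}$ and the other four entries are bits. Impose the following conditions.

1. The string $x$ is equal at adjacent vertices. The bit $p$ is constant along each column and is 0 in columns beyond $L$. The bit $q$ is constant along each row and is 0 in rows beyond $L$.
2. At $(j,j)$ with $j\le L$ we have $p=q$, and we read this bit as the value of $z_j$. If $z_j$ is the $l$-th bit of $w^3$, it must equal the $l$-th bit of $x$.
3. The flag $f$ at $(a,b)$ is 1 exactly when two things hold. First, $b=1$ or $f=1$ at $(a,b-1)$. Second, the literal on $z_b$ in the term of row $a$, if there is one, is satisfied by $p$. The flag $f'$ is defined in the same way along columns, using $q$ and the column terms.
4. We have $f=0$ at $(a,3L)$ for every $a\le L$.

Each condition either restricts the values of one vertex or relates two adjacent vertices. The assignments of values that satisfy them correspond exactly to the satisfying assignments of the formula. In such an assignment, $x=w^3$ everywhere. At a vertex with $a,b>L$, the flags are the truth values of its row term and its column term.

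Call a value *active* if $f=f'=1$. The second bands cross in $L^2$ *demand vertices*, indexed by the possible strings $w^1$. The rows and columns that specify $w^2$ cross in $m'$ *supply vertices*, indexed by the possible strings $w^2$. In any assignment as above, demand vertex $w^1$ is the only active demand vertex, and supply vertex $w^2$ is the only active supply vertex.

Suppose $m\ge2$. Create a color $y$ of quota one for each supply vertex $y$. The inactive values of that vertex have palette $\{y\}$. The palette of each active value of a demand vertex consists of all $m'$ new colors. Add isolated neutral vertices to reach $k$ vertices, and give the neutral color quota $k-m'$.

The supply vertices use every new color except $w^2$. The quotas are therefore met exactly when the active demand vertex uses color $w^2$. Define $p_w$ as the option of demand vertex $w^1$ with value $(w^3,0,0,1,1)$ and color $w^2$. The system marks $\Phi$.

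If $m=1$, make every palette neutral, pad to $k$ vertices, and use quota $k$. The same definition of $p_w$, with the neutral color, works. □

*Proof of Theorem 1.* Suppose the algorithm exists. Given a formula, apply Theorem 4 to obtain a circuit $\varphi$ of size $s$, and put $k=s^3$. Since $D$ is fixed and $\varepsilon\ge k^{-O(1)}$, we have $t=O(\log s)$. For large $s$, each $\Phi_R$ has size $O(s\log s)\le L/4$.

If $\varphi$ accepts exactly one input, then (1) and Lemmas 5, 3(a) and 4 find it in polynomial time with probability at least $1/2$. Run this procedure with a polynomial time limit, repeat the whole process polynomially many times, and accept only when a satisfying assignment has been verified. This puts SAT in RP.

For $m=1$, the instances are ordinary $k$-center instances, and so are also GF-$k$-CEN instances. □

Lemma 2 also applies with $\rho=1-2^{-t}$ and $\mu=2^{-t}$. So, unless NP = RP, a polynomial-time algorithm that never fails cannot always discard even one of the $2^t$ marked points of these instances.

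### 4.2 Many Colors and the Line

The grid needs a large doubling constant, and it holds a circuit of size only about $\sqrt k$. We now let colors carry information between distant parts of the instance, as [Chen *et al.*, 2016] did in their hardness proof on the line.

**Lemma 6.** *Let $L,m',X$ be powers of two. Let $\Phi$ be a satisfiable circuit of size $s$ whose output parts $w^1,w^2,w^3$ have lengths $\log L$, $\log m'$ and $\log X$. In time $\mathrm{poly}(s,L,m',X)$ one can construct a monotone layer system that marks $\Phi$. It has $O(s+m'+L)$ vertices and $O(s+m')$ colors, and its values lie in $\{0,\dots,3X-1\}$.*

*Proof.* Using $O(m')$ more gates, add a wire $e_y$ for each possible string $y$ of length $\log m'$, such that $e_y=1$ exactly when $w^2=y$.

**Boolean variables.** Represent each wire, and each auxiliary variable introduced below, by a path with values 0 and 1. The path has a private color of quota one. Its first vertex has this color at value 1, and its last vertex has this color at value 0. A nonincreasing sequence uses the color exactly once if and only if it is constant. So the path represents one Boolean value.

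To *add a literal to a color*, insert an inner vertex into the path of that variable. The vertex has the given color when the literal is true and is neutral otherwise. Repeating this gives positive integer coefficients. A quota now expresses a linear equation.

For each gate $c=\mathrm{NAND}(a,b)$, use a new color and a new variable $u$ to impose
$$a+b+2c+u=3.$$
A Boolean $u$ satisfying this equation exists exactly when the gate is evaluated correctly. One more color forces the acceptance wire to be 1.

**The main path.** This path consists of $\log X$ opening vertices, then $L$ demand vertices numbered $0,\dots,L-1$, then $\log X$ closing vertices. Write its values as $3x+f$, where $0\le x<X$ and $f\in\{0,1,2\}$. We call $x$ the *track* and $f$ the *phase*. We identify strings with integers, with the most significant bit first.

For $j\le\log X$, the $j$-th vertex from the left has a new color whenever bit $j$ of its track is 1. Give this color quota one, and add to it the negation of bit $j$ of $w^3$. Do the same, with another new color, for the $j$-th vertex from the right. In a selection, both vertices then agree with $w^3$ in bit $j$.

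We claim that these two vertices, and all vertices between them, agree with $w^3$ in the first $j$ bits. By induction they agree with it in the first $j-1$ bits. Tracks do not increase, so bit $j$ does not increase along this part of the path. It is correct at both ends and is therefore correct throughout.

Thus every demand vertex has track $w^3$, and the phases of the demand vertices do not increase.

**The selected vertex.** At phase 2, a demand vertex has a *counter* color of quota $L-1$. For each $j$, add to this color, with coefficient $2^j$, the negation of the bit of $w^1$ that has weight $2^j$. These literals contribute $L-1-w^1$. Hence exactly $w^1$ demand vertices have phase 2.

At phase 1, the palette of a demand vertex consists of $m'$ new colors, one for each string $y$. Color $y$ has quota one, and we add the negation of $e_y$ to it. Hence exactly one demand vertex has phase 1, and it uses color $w^2$. Since phases do not increase, this is demand vertex $w^1$.

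Define $p_w$ as the option of demand vertex $w^1$ with value $3w^3+1$ and color $w^2$. Let the neutral quota be the number of vertices minus the sum of all other quotas. We have shown that every selection encodes an accepted input and contains the corresponding $p_w$.

Conversely, take an accepted input and set the variables accordingly. Use track $w^3$ on the whole main path, with phase 2 before demand vertex $w^1$ and phase 0 after it. At that vertex choose $p_w$. All non-neutral quotas are met, and so the neutral quota is met as well.

The coefficients sum to $O(s+m'+L)$, and there are $O(s+m')$ variables and equations. This gives the size bounds. □

*Proof of Theorem 2.* Fix a sufficiently small absolute constant $c_1>0$, and let $k$ be large. Let $L$ and $m'$ be the largest powers of two not exceeding $c_1k$ and $c_1m$, respectively. For circuits of size at most $c_1m$, Lemma 6 uses at most $k-1$ vertices and at most $m-1$ colors. Add isolated neutral vertices, raising the neutral quota, to reach exactly $k-1$ vertices.

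If $D\ge2$, put $X=2^{Dh-2}$ and apply Lemma 3(b). If $D=1$, let $X$ be the largest power of two not exceeding $1/(9\varepsilon)$ and apply Lemma 3(c). In both cases the instance has $k$ centers and at most $m$ colors, and $X\ge(2\varepsilon)^{-D}/9$. Therefore
$$2^{t-1}=Lm'X/2\ \ge\ c_0\,km(2\varepsilon)^{-D},\qquad\text{where }c_0=c_1^2/72.$$

Given a formula of size $s_0$, Theorem 4 produces a circuit of size $s=s_0\log^{O(1)}s_0$. Put $k=\lceil(s\log^2s)^{1/\gamma}\rceil$. Then $m=\Theta(s\log^2s)$ and $t=O(\log s)$, so each $\Phi_R$ has size at most $c_1m$ for large $s$.

As in the proof of Theorem 1, we decide satisfiability with polynomially many calls to the candidate-set algorithm, on instances of polynomial size. If the calls take polynomial time, then NP = RP. If they take time $2^{O(m^{1-\delta})}n^{O(1)}$, where we may assume $\delta<1$, the total time is $2^{O(s_0^{1-\delta/2})}$. This contradicts randomized SH. □

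## 5 A Subexponential Approximation Scheme

A $(1+\varepsilon)$-approximate solution is itself a candidate set of size $k$. Under randomized SH, Theorem 2 therefore excludes approximation schemes for DSF-$k$-CEN with running time $2^{k^{1-\delta}}n^{O(1)}$. We now match this up to a factor $k^{o(1)}$ in the exponent.

We use the following result; see also [Chen *et al.*, 2026]. Our own steps are deterministic, and any bounded error in the subroutine can be reduced by repetition.

**Theorem 5** ([Koana *et al.*, 2026]). *Consider Set Cover with $N$ elements and sets of size at most $b$, where $\varkappa=b/\sqrt{\log N}\le1/3$. The least size of a cover can be computed in time $2^{O(\varkappa\log(1/\varkappa)N)}$ times a polynomial in the input size.*

A cover itself can be found by deleting sets one at a time and repeating the computation.

In this section constants may depend on $D$, and $k$ is sufficiently large. Put
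$$c=\frac1{30D(D+1)},\quad \xi=(\log k)^{-2c},\quad M=(4/\xi)^D,\quad \eta=\xi/M,\quad \Delta=\lceil(32/\eta^3)^D\rceil.$$
Then $\Delta=O((\log k)^{1/5})$.

We try every pairwise distance $r$ and return the best solution found, so it suffices to analyze $r=\tau_f$. Let $Q\subseteq C$ be a maximal set with pairwise distances greater than $\xi r$, and call its members *sites*. The packing bound gives $|Q|\le kM$. We skip any value of $r$ for which this fails.

Create $k$ *slots*, of which $k_j$ have color $j$. A slot is *allowed* at a site if a point of its color lies within $\xi r$ of that site. A *labeled cover* is a set of sites that serves all of $C$ within $(1+\xi)r$, together with distinct allowed slots for these sites.

A labeled cover exists: move each optimal center to a nearest site, and keep one center at each site used. Conversely, any labeled cover gives a feasible solution of cost at most $(1+2\xi)r$. To see this, replace each site by a nearby point of its slot's color and fill the unused quotas.

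The next lemma uses ball growing [Awerbuch, 1985].

**Lemma 7.** *In polynomial time, $Q$ can be partitioned into a set $Z$ of at most $\xi k$ sites and at most $\xi k+1$ regions of at most $2\Delta$ sites each, so that sites in different regions are more than $4r$ apart.*

*Proof.* Join two sites by an edge if their distance is at most $4r$. Pick a remaining site, and let $B_j$ be its ball of $j$ hops in the remaining graph. Take the least $j\ge0$ with $|B_{j+1}|\le(1+\eta)|B_j|$.

For $j_0=\lceil\eta^{-2}\rceil$, the packing bound gives $|B_{j_0}|\le(16j_0/\xi)^D\le\Delta$. On the other hand, $(1+\eta)^{j_0}\ge2^{1/\eta}>\Delta$ for large $k$. Hence $j<j_0$ and $|B_j|\le\Delta$.

Make $B_j$ a piece, put $B_{j+1}\setminus B_j$ into $Z$, delete $B_{j+1}$, and repeat. No edge joins different pieces, and $|Z|\le\eta|Q|\le\xi k$.

Finally, merge the pieces greedily into regions of at most $2\Delta$ sites, all but one of which have at least $\Delta$ sites. Since $\Delta\ge1/\eta$, there are at most $\xi k+1$ regions. □

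The final step turns small parts of an instance into sets tagged by their part, in the style of [Krauthgamer and Trabelsi, 2019].

*Proof of Theorem 3.* Guess the set $Z'\subseteq Z$ used by a labeled cover. Consider a point $v\in C$ farther than $(1+\xi)r$ from $Z'$. The sites outside $Z$ that can serve $v$ are pairwise within $4r$, so they lie in a single region. Assign $v$ to that region, or reject the guess if there are no such sites.

We form $g\le3\xi k+2$ *parts* of three kinds, and define when a set $Y$ of slots is *sufficient* for a part.

- Each region is a part. Here $Y$ is sufficient if some of the region's sites serve all points assigned to it and can be given distinct allowed slots from $Y$.
- Each site of $Z'$ is a part. Here $Y$ is sufficient if it contains a slot allowed at that site.
- There are $\lceil\xi k\rceil$ spare parts, for which every $Y$ is sufficient.

A labeled cover that meets $Z$ in $Z'$ exists exactly when the slots can be partitioned into sufficient sets of size at most $2\Delta$, one per part. Indeed, such a partition gives a labeled cover directly. In the other direction, give each part the slots it uses. The spare parts can absorb the rest, because $2\Delta\xi\ge1$.

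Guess the sizes $n_1,\dots,n_g\le2\Delta$ of these sets, with sum $k$. Build a Set Cover instance whose elements are the slots and the indices $1,\dots,g$. Its sets are $Y\cup\{i\}$, for every $Y$ of size $n_i$ that is sufficient for part $i$. A cover by $g$ sets must use one set per part. Since the sizes sum to $k$, these sets partition the slots. Conversely, every such partition is a cover.

The number of guesses is at most $2^{\xi k}\binom{k+g}{g}=2^{O(\xi\log(1/\xi)k)}$. Each Set Cover instance is built by exhaustive search in time $k^{O(\Delta)}n^{O(1)}$. It has between $k$ and $2k$ elements, and its sets have size at most $2\Delta+1\le(\log k)^{1/4}$. Theorem 5 solves it in time $2^{O(k\log\log k/\log^{1/4}k)}$.

The total time is $2^{O(k/\log^ck)}n^{O(1)}$, and the ratio is $1+2\xi\le1+(\log k)^{-c}$.

It remains to treat values of $k$ bounded in terms of $D$ and a fixed target accuracy $\varepsilon$. For these, take $\xi=\min\{\varepsilon,1\}/2$, try all sets of at most $k$ sites, and find their slots by bipartite matching, as in [Wu *et al.*, 2026]. □

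## 6 Conclusions

In the parameter ranges of Theorems 1 and 2, and unless NP = RP, polynomial-time preprocessing cannot improve on the standard candidate sets by more than a factor depending on the dimension. For DSF-$k$-CEN and fixed $\varepsilon$, the search that follows can be made subexponential in $k$. Under randomized SH, its exponent cannot be reduced to $k^{1-\delta}$ when $\varepsilon\le1/9$.

Our size bounds concern sets of input points and do not apply to arbitrary encodings of an instance. They leave a factor of $O(16^D)$ between the upper and lower bounds, and they do not cover dimensions $2\le D\le8$ with few colors. It would also be interesting to know how the size of candidate sets falls to $k$ as the approximation ratio approaches 3.

## References

[Awerbuch, 1985] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4), 1985.

[Bandyapadhyay *et al.*, 2022] S. Bandyapadhyay, Z. Friggstad, and R. Mousavi. Parameterized approximation algorithms for k-center clustering and variants. In *AAAI*, 2022.

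[Bercea *et al.*, 2019] I. O. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. Schmidt, and M. Schmidt. On the cost of essentially fair clusterings. In *APPROX/RANDOM*, 2019.

[Ceccarello *et al.*, 2019] M. Ceccarello, A. Pietracaprina, and G. Pucci. Solving k-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. *Proceedings of the VLDB Endowment*, 12(7), 2019.

[Ceccarello *et al.*, 2024] M. Ceccarello, A. Pietracaprina, and G. Pucci. Fast and accurate fair k-center clustering in doubling metrics. In *ACM Web Conference*, 2024.

[Chen *et al.*, 2016] D. Z. Chen, J. Li, H. Liang, and H. Wang. Matroid and knapsack center problems. *Algorithmica*, 75(1), 2016.

[Chen *et al.*, 2026] L. Chen, Y. Mao, and G. Zhang. Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587, 2026.

[Chitnis and Saurabh, 2022] R. Chitnis and N. Saurabh. Tight lower bounds for approximate & exact k-center in $\mathbb R^d$. In *SoCG*, 2022.

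[de Berg *et al.*, 2023] M. de Berg, L. Biabani, and M. Monemizadeh. k-center clustering with outliers in the MPC and streaming model. In *IPDPS*, 2023.

[Dell and van Melkebeek, 2014] H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *Journal of the ACM*, 61(4), 2014.

[Feige *et al.*, 2000] U. Feige, M. Langberg, and K. Nissim. On the hardness of approximating NP witnesses. In *APPROX*, 2000.

[Goldreich and Levin, 1989] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

[Gonzalez, 1985] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

[Hu *et al.*, 2026] J. Hu, L. Huang, J. Li, and B. Xu. Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

[Jones *et al.*, 2020] M. Jones, H. L. Nguyên, and T. Nguyen. Fair k-centers via maximum matching. In *ICML*, 2020.

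[Kar *et al.*, 2026] R. Kar, D. Roy, and A. Sahu. Subexponential parameterized approximation for group-fair Euclidean k-center. arXiv:2610.20250, 2026.

[Kleindessner *et al.*, 2019] M. Kleindessner, P. Awasthi, and J. Morgenstern. Fair k-center clustering for data summarization. In *ICML*, 2019.

[Koana *et al.*, 2026] T. Koana, S. Kumabe, and J. Nederlof. Subexponential-time algorithms for k-Set Cover and Hamiltonicity via containers. arXiv:2612.05927, 2026.

[Krauthgamer and Trabelsi, 2019] R. Krauthgamer and O. Trabelsi. The Set Cover Conjecture and subgraph isomorphism with a tree pattern. In *STACS*, 2019.

[Marx and Sidiropoulos, 2014] D. Marx and A. Sidiropoulos. The limited blessing of low dimensionality: when 1−1/d is the best possible exponent for d-dimensional geometric problems. In *SoCG*, 2014.

[MIT Hardness Group *et al.*, 2026] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

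[Naik *et al.*, 1995] A. V. Naik, K. W. Regan, and D. Sivakumar. On quasilinear-time complexity theory. *Theoretical Computer Science*, 148(2), 1995.

[OpenAI, 2026] OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.

[Sivakumar, 1999] D. Sivakumar. On membership comparable sets. *Journal of Computer and System Sciences*, 59(2), 1999.

[Stearns and Hunt, 1990] R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23, 1990.

[Thejaswi, 2026] S. Thejaswi. On the hardness of approximation of the fair k-center problem. arXiv:2602.16688, 2026.

[Valiant and Vazirani, 1986] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[Wu *et al.*, 2026] X. Wu, T. Liang, Z. Li, and Q. Feng. Parameterized approximation schemes for fair clustering in doubling metrics. In *IJCAI-ECAI*, 2026.
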